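# Replicable Linear Bandits against Adaptive Adversaries: Seed Reuse and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is $\rho$-replicable if two runs that share a random seed, but not their rewards, take the same actions with probability at least $1-\rho$. Deb, Ghai, Singh and Banerjee obtained regret $\widetilde O(d^3\sqrt T/\rho)$ for replicable linear bandits whose action sets are fixed in advance, and left adaptively chosen action sets open. We settle this problem. A replicable algorithm is meant to be rerun, so an adaptive adversary may react both to the current run and to earlier runs with the same seed. If it has seen $m-1$ earlier runs, then for $d\ge3$ and $\rho\le1/40$ the minimax regret is
$$\widetilde\Theta\big(\min\{T,\ m\,d^{3/2}\sqrt T/\rho\}\big).$$
Thus adaptivity within a run costs at most logarithmic factors, while regret grows linearly with the number of uses of the seed. When reuse is unlimited or the seed is public, replicability becomes a Kakeya problem. For fixed $\rho<1/2$, the minimax regret is then $\widetilde\Theta(\sqrt T)$ on the line, $T^{1-\Theta(\rho)}$ in the plane, and $\Theta(T)$ in every higher dimension. If a coordinate basis is always on offer and $d\ge4$, it is $\Theta(T^{2/3})$.

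## 1 Introduction

Impagliazzo et al. (2022) call an algorithm replicable if fresh data rarely change its output once its seed is fixed. Esfandiari et al. (2023) brought this notion to bandits, where the output is the whole sequence of actions. They obtained regret $\widetilde O(d^4\sqrt T/\rho^2)$ for linear bandits with a fixed action set. Komiyama et al. (2024) and Ahmadi et al. (2024) proved lower bounds in terms of $\rho$, and Deb and Banerjee (2026) studied the dependence on the number of arms.

The work closest to ours is Deb et al. (2026a). Their optimistic algorithm $\mathtt{RepLinUCB}$ has regret $\widetilde O(d^3\sqrt T/\rho)$ and allows the action set to change in every round. The same rate appears in its extension to dueling bandits (Deb et al., 2026b), and we know of no better published bound. Their theorem assumes that the action sets are chosen obliviously. Ordinary linear UCB needs no such assumption (Abbasi-Yadkori et al., 2011), and they leave its removal as an open problem.

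The problem has two parts. Action sets may react to the current run, as when the items on offer depend on past clicks. They may also react to earlier runs, as when a study is designed after pilot studies. The second possibility is harmless for ordinary algorithms, but replication requires the seed to be kept and used again. We treat both in one model, in which the adversary observes $m-1$ runs before the two runs that must agree.

Our **main contributions** are as follows.

1. **Ridge Regression.** We construct $\mathtt{RepStream}$, an online estimator whose entire output sequence is replicable under adaptively chosen covariates. Its confidence radius is $\widetilde O(md/\rho)$ at all times (Theorem 1).

2. **Linear Bandits.** Optimism with this estimator gives regret $\widetilde O(md^{3/2}\sqrt T/\rho)$ (Theorem 2). For $m=1$ this removes the obliviousness assumption and improves $d^3$ to $d^{3/2}$.

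3. **The Price of Seed Reuse.** For $d\ge3$, this bound is optimal in $m$, $d$, $T$ and $\rho$ simultaneously, up to logarithmic factors (Theorem 3). The adversary offers two actions per round and observes nothing but the actions taken.

4. **Public Seeds.** With unlimited reuse, sublinear regret is possible exactly when $d\le2$. In the plane, $\rho$ enters the exponent of $T$ (Theorem 4). Offering a coordinate basis in every round restores learning, and explore-then-commit is then optimal (Theorem 5).

The lower bounds have a geometric explanation. Fix the seed and offer the actions $\pm x$. An algorithm with low regret must switch from $-x$ to $x$ as $\langle x,\theta\rangle$ crosses some threshold $\tau(x)$, and two runs often disagree when $\theta$ lies in a thin slab around this threshold. The algorithm sees $x$ and can place each slab as it likes. To survive reuse, it must arrange one slab for each direction so that their union is small. Besicovitch sets do this in the plane, with a logarithmic gain. In three dimensions it cannot be done.

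**Related Work.** The threshold argument for a single coin is due to Impagliazzo et al. (2022). Banihashem et al. (2026) show that replication errors add up over problems that arrive sequentially with independent parameters. The same effect gives the factor $d^{3/2}$ in our lower bound. The factor $m$ needs another argument, because all runs concern the same parameter. We use the second-moment method of Córdoba (1977); the underlying geometric fact, that planes in all directions of $\mathbb R^3$ cannot be packed into a null set, goes back to Marstrand (1979). Our planar thresholds adapt the Kakeya constructions of Sawyer (1987) and Keich (1999). Attacks on reused randomness are also known for linear sketches (Hardt and Woodruff, 2013).

Our estimator draws on three existing ideas: directional forgetting in recursive least squares (Kulhavý, 1987), rounding by random balls (Charikar et al., 1998), and the dyadic blocks used in private continual counting (Dwork et al., 2010; Chan et al., 2011). Hopkins et al. (2024) established the role of such Euclidean partitions in replicable estimation.

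## 2 Preliminaries

**Linear Bandits.** An instance consists of a parameter $\theta\in\mathbb R^d$ with $\|\theta\|\le\sqrt d$ and, for each action $a$, a reward distribution with mean $\langle a,\theta\rangle$ and $1$-sub-Gaussian noise. In round $t\in[T]$ the learner receives a nonempty finite set
$$A_t\subset\{a\in\mathbb Q^d:\ \|a\|\le1,\ |\langle a,\theta\rangle|\le1\},$$
plays $a_t\in A_t$, and observes a fresh reward $r_t$. We write $r_t=f(a_t,\zeta_t)$ with independent uniform variables $\zeta_t$. The regret is $\sum_t\max_{a\in A_t}\langle a-a_t,\theta\rangle$. There is no bound on $|A_t|$, and rational coordinates serve only to make the set of action sequences countable.

**Replicability.** In an *$m$-fold experiment*, one seed is drawn and the algorithm is run $m+1$ times on one instance. Each run starts afresh from that seed and has independent reward noise. Runs $1,\dots,m-1$ take place in order. Runs $m$ and $m+1$ then proceed side by side and receive the same action set in each round. An adversary picks every action set using the instance, its own coins, and all actions and rewards so far. It is not shown the seed.

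> **Definition (Replicability under reuse).** An algorithm is *$(\rho,m)$-replicable* if, in every $m$-fold experiment, the last two runs take identical actions with probability at least $1-\rho$. Its regret is the largest expected regret of run $m$ over all such experiments. The infimum of this regret over $(\rho,m)$-replicable algorithms is denoted $\mathcal R_m(T,d,\rho)$. For $m=\infty$, both conditions range over experiments of every finite length.

The setting of Deb et al. (2026a) corresponds to $m=1$ with an oblivious adversary.

**Standard Tools.** Let $V_t=I+\sum_{s\le t}a_sa_s^\top$ and $\theta^{\rm ridge}_t=V_t^{-1}\sum_{s\le t}a_sr_s$. Abbasi-Yadkori et al. (2011) prove that, for adaptively chosen actions, with probability at least $1-\delta$,
$$\|\theta^{\rm ridge}_t-\theta\|_{V_t}\le\sqrt{\log\det V_t+2\log(1/\delta)}+\|\theta\|\quad\text{for all }t. \tag{1}$$
They also prove the deterministic bound
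$$\textstyle\sum_{t\le T}\|a_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T\le 2d\log(1+T). \tag{2}$$

## 3 Replicable Ridge Regression with Adaptive Designs

$\mathtt{RepLinUCB}$ rounds a $d$-dimensional estimate in each of $\widetilde O(d)$ batches. We compress the whole reward stream into $\widetilde O(d)$ scalars and round those.

The estimator splits its information into a pending part $P$ and a released part $W$. Whenever $P$ exceeds $2W$ in some direction, it moves a rank-one piece $zz^\top$ from $P$ to $W$ and records one scalar $y\approx\langle z,\theta\rangle$. Each move at least doubles $\det W$, so there are few of them. The scalars are then rounded in dyadic blocks. Set
$$N=\lceil d\log_2(2+T)\rceil,\qquad H=1+\lfloor\log_2N\rfloor,\qquad \delta=\frac{\rho}{4mT},$$
$$\Gamma=\sqrt{d+2N+2\log(1/\delta)},\qquad \alpha=\frac{8mH\sqrt N\,\Gamma}{\rho},\qquad \beta=3\sqrt H\,\alpha .$$
For $n\ge1$, let $I_n=\{n-2^j+1,\dots,n\}$, where $2^j$ is the largest power of two dividing $n$.

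A *ball rounding* $Q$ of $\mathbb R^k$ is defined by a unit-rate Poisson process on $\mathbb R^k\times[0,\infty)$, whose last coordinate is time. It sends $y$ to the location of the earliest point within distance $\alpha$ of $y$. The seed holds an independent ball rounding of $\mathbb R^{I_n}$ for every *key* $(a_1,\dots,a_t;n)$.

> **Algorithm 1: $\mathtt{RepStream}$**
>
> Initialize $P=W=I$, $\hat\theta=\tilde\theta_0=0$ and $n=0$. On receiving $(a_t,r_t)$:
>
> 1. **Observe.** Set $\hat\theta\leftarrow(P+a_ta_t^\top)^{-1}(P\hat\theta+a_tr_t)$, then $P\leftarrow P+a_ta_t^\top$.
> 2. **Extract.** While some $v$ satisfies $v^\top Pv>2v^\top Wv$, choose one by a fixed rule and set, in order:
>    - $n\leftarrow n+1$, $\ z_n=Pv/\sqrt{2v^\top Pv}$, $\ y_n=\langle z_n,\hat\theta\rangle$;
>    - $P\leftarrow P-z_nz_n^\top$, $\ W\leftarrow W+z_nz_n^\top$;
>    - $\tilde y_{I_n}\leftarrow Q_{(a_1,\dots,a_t;n)}(y_{I_n})$, overwriting earlier values.
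> 3. **Output** $\tilde\theta_t=W^{-1}\sum_{i\le n}z_i\tilde y_i$.

> **Theorem 1 (Confidence and replicability of $\mathtt{RepStream}$).** Run Algorithm 1 in an $m$-fold experiment. Each covariate may depend on the instance, on independent coins, and on all earlier covariates, responses and outputs. Suppose the last two runs receive the same covariates for as long as their outputs agree. Then:
>
> (i) in each run, with probability at least $1-\delta$, $\|\tilde\theta_t-\theta\|_{V_t}\le\beta$ for all $t\le T$;
>
> (ii) with probability at least $1-\rho$, the last two runs have the same output at every time.

The proof is in Appendix A.

**Remark (Analysis).** An adversary who sees rewards can correlate the directions $z_i$ with the noise, so fixed-design bounds do not apply to the errors $y_i-\langle z_i,\theta\rangle$. We show that the sum of their squares is nevertheless $\widetilde O(d)$. The proof uses a supermartingale that extraction leaves unchanged.

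## 4 Replicable Linear Bandits with Adaptive Action Sets

The algorithm $\mathtt{RepStreamUCB}$ feeds its observations to Algorithm 1 and, with a fixed tie-breaking rule, plays
$$a_t\in\arg\max_{a\in A_t}\big\{\langle a,\tilde\theta_{t-1}\rangle+\beta\|a\|_{V_{t-1}^{-1}}\big\}.$$

> **Theorem 2 (Replicability and regret of $\mathtt{RepStreamUCB}$).** For all $d,T,m\ge1$ and $\rho\in(0,1)$, the algorithm is $(\rho,m)$-replicable and has regret at most
> $$70\,mH^{3/2}N\Gamma\sqrt T/\rho=\widetilde O\big(m\,d^{3/2}\sqrt T/\rho\big).$$

> **Theorem 3 (The price of seed reuse).** There is a universal $c>0$ such that, for all $d\ge3$, $T,m\ge1$ and $\rho\in(0,1/40]$,
> $$\mathcal R_m(T,d,\rho)\ge c\min\big\{T,\ m\,d^{3/2}\sqrt T/\rho\big\}.$$

Since regret never exceeds $2T$, the two theorems determine $\mathcal R_m$ up to logarithmic factors. Both are proved in Appendix B.

**Remark (The adversary).** The adversary in Theorem 3 knows neither $\theta$ nor the seed and never looks at a reward. It tries $\Theta(m)$ random designs and keeps the one on which the actions look least stable. In fixed dimension $d\ge3$, every algorithm with regret $\widetilde O(\sqrt T)$ therefore stops being $1/40$-replicable after polylogarithmically many uses of its seed.

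**Remark (Normalization and action sets).** The hard instances satisfy $\|\theta\|\le1$ once $T\ge m^2d^4/\rho^2$. When $m=1$, the key in Algorithm 1 can be shortened to $n$. The proof of Theorem 2, stopped at the first disagreement, then covers arbitrary compact action sets.

## 5 Replicable Linear Bandits with a Public Seed

We now let $m=\infty$. The upper bounds in this section hold even if the adversary is handed the seed. The lower bounds need only the actions of earlier runs.

> **Theorem 4 (Three regimes).** Fix $\rho\in(0,1/2)$. There are universal $c,C>0$ such that:
>
> (i) $\mathcal R_\infty(T,1,\rho)=\widetilde\Theta(\sqrt T)$;
>
> (ii) $c\,T^{1-\rho}/\log^2T\ \le\ \mathcal R_\infty(T,2,\rho)\ \le\ C\,T^{1-\rho/400}$ for all sufficiently large $T$;
>
> (iii) $\mathcal R_\infty(T,d,\rho)\ge(1/2-\rho)^3\,T/100$ for all $d\ge3$ and all $T$.

The planar algorithm compares actions in pairs against the following thresholds. They define a strip for every slope, yet any given point is unlikely to lie in the union of the strips.

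> **Proposition 1 (Kakeya thresholds).** Let $\epsilon=2^{-p}$ for an integer $p\ge1$, and let $0<\gamma\le1/100$. Put $J=\lceil\gamma^{-1}\log(5/\epsilon)\rceil$ and $h=\gamma\epsilon^24^{-J}$. There is a random function $\tau:[-1,1]\cap\mathbb Q\to[-3\epsilon,3\epsilon]$ such that, for every $v\in[-2,2]$ and $y\in\mathbb R$,
> $$\mathbb P\big(\exists s:\ |sv+y-\tau(s)|\le h\big)\le36\gamma .$$

Let $\beta_0=\sqrt{2\log(8T(1+T)/\rho)}+\sqrt2$ and $\omega=\epsilon h/(2\beta_0)$. All choices below are made by fixed rules.

> **Algorithm 2: $\mathtt{RepKakeya}$**
>
> The seed is the function $\tau$. In round $t$:
>
> 1. **Explore.** If some $a\in A_t$ has $\|a\|_{V_{t-1}^{-1}}>\omega$, play it and end the round.
> 2. **Compare.** Take a maximal subset of $A_t$ with pairwise $\ell_\infty$ distances at least $\epsilon$. Order each pair $a,a'$ in it so that $x=(a-a')/\|a-a'\|_\infty$ has the form $(s,1)$ or $(1,s)$. The winner is $a$ if $\langle x,\theta^{\rm ridge}_{t-1}\rangle>\tau(s)$, and $a'$ otherwise.
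> 3. **Play** an action with the most wins.

In higher dimensions, a learner who can always measure the coordinates of $\theta$ can estimate them, round once, and act greedily. With a public seed, no algorithm has a better rate.

> **Theorem 5 (Explore-then-commit is optimal).** Fix $d\ge4$ and $\rho\in(0,1/2)$. If every action set must contain the standard basis $e_1,\dots,e_d$, then the minimax regret of $(\rho,\infty)$-replicable algorithms is $\Theta(T^{2/3})$.

The proofs are in Appendix C.

## 6 Conclusion

Replicable optimism tolerates adaptive action sets when the seed is fresh. In dimension three and above, no algorithm can make a seed last: regret grows in proportion to the number of runs the adversary has watched. A replicability guarantee for linear bandits should therefore say how often the seed was used before the action sets were chosen.

Three questions remain. The planar exponent lies between $1-\rho$ and $1-\rho/400$, and we do not know its exact value. We make no polynomial-time claim for ball rounding, so an efficient algorithm with the optimal rate is not provided here. Finally, our lower bounds cover generalized linear bandits through the identity link, but extending $\mathtt{RepStream}$ to other links requires further work.

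## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Ahmadi, S. Bhandari and A. Blum. Replicable online learning. arXiv:2411.13730, 2024.
- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
- A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math., 1977.
- R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- R. Deb, U. Ghai, K. Singh and A. Banerjee. Replicable bandits with UCB based exploration. arXiv preprint, April 2026a.
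- R. Deb, A. Saha, U. Ghai, K. Singh and A. Banerjee. Replicable dueling bandits. arXiv:2610.20908, 2026b.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni and G. Velegkas. Replicable bandits. ICLR, 2023.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc., 1999.
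- J. Komiyama, S. Ito, Y. Yoshida and S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
- R. Kulhavý. Restricted exponential forgetting in real-time identification. Automatica, 1987.
- J. M. Marstrand. Packing planes in $\mathbb R^3$. Mathematika, 1979.
- E. Sawyer. Families of plane curves having translates in a set of measure zero. Mathematika, 1987.

## Appendix A: Replicable Ridge Regression Proof

**Lemma A.1 (Rounding).** A ball rounding of $\mathbb R^k$ satisfies $\|Q(y)-y\|\le\alpha$ and $\mathbb P(Q(y)\ne Q(y'))\le2\sqrt k\,\|y-y'\|/\alpha$.

*Proof.* Let $B,B'$ be the balls of radius $\alpha$ about $y,y'$. The outputs agree if the earliest point in $B\cup B'$ lies in $B\cap B'$. They therefore differ with probability at most $2|B\setminus B'|/|B|$. Let $v_k$ be the volume of the unit ball in $\mathbb R^k$. Integrating along lines parallel to $y-y'$ gives $|B\setminus B'|\le\|y-y'\|v_{k-1}\alpha^{k-1}$. Finally, $v_{k-1}/v_k\le\sqrt k$. ∎

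**Lemma A.2 (Extraction).** The matrices $P,W$, the vectors $z_i$ and the extraction times depend only on the covariates. The matrix $P$ stays positive definite, and each extraction halves $\det P$. There are at most $N$ extractions, $\log\det P\le N$ throughout, and $V_t\preceq3W$ at the end of round $t$.

*Proof.* The first claim is immediate. At an extraction, $z^\top P^{-1}z=1/2$, which gives the second. By Cauchy–Schwarz,
$$z^\top W^{-1}z\ge\frac{(z^\top v)^2}{v^\top Wv}=\frac{v^\top Pv}{2v^\top Wv}>1,$$
so $\det W$ at least doubles. After the observation in round $t$ we always have $P+W=I+V_t\preceq(2+T)I$. This bounds both the number of extractions and $\det P$. When the loop ends, $P\preceq2W$, so $V_t\preceq3W$. ∎

**Lemma A.3 (Total noise).** Suppose each $a_t$ is determined by $\zeta_1,\dots,\zeta_{t-1}$ and by variables independent of $(\zeta_s)_s$. Let $e_i=y_i-\langle z_i,\theta\rangle$. With probability at least $1-\delta$, $\sum_ie_i^2\le\Gamma^2$.

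*Proof.* Consider
$$S=2^{-n/2}(\det P)^{-1/2}\exp\Big(\tfrac12\|\hat\theta-\theta\|_P^2+\tfrac12\textstyle\sum_{i\le n}e_i^2\Big).$$
An extraction increases $n$ by one, halves $\det P$, and decreases $\|\hat\theta-\theta\|_P^2$ by $\langle z_n,\hat\theta-\theta\rangle^2=e_n^2$. So it leaves $S$ unchanged.

Put $\xi=P(\hat\theta-\theta)$. An observation with noise $\eta_t$ replaces $(P,\xi)$ by $(P+a_ta_t^\top,\ \xi+a_t\eta_t)$. We have
$$(\det P)^{-1/2}e^{\|\hat\theta-\theta\|_P^2/2}=(2\pi)^{-d/2}\int e^{\langle\lambda,\xi\rangle-\lambda^\top P\lambda/2}\,d\lambda .$$
The observation multiplies the integrand by $\exp(\langle\lambda,a_t\rangle\eta_t-\langle\lambda,a_t\rangle^2/2)$, whose conditional mean is at most one.

Hence $S$ is a nonnegative supermartingale with initial value at most $e^{d/2}$. With probability at least $1-\delta$ its final value is at most $e^{d/2}/\delta$. In that case,
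$$\textstyle\sum_ie_i^2\le d+n\log2+\log\det P+2\log(1/\delta)\le\Gamma^2.\qquad∎$$

### A.1 Proof of Theorem 1

**Step 1: Confidence.** After $n$ extractions, $\tilde y$ consists of one rounded block for each nonzero binary digit of $n$. Thus $\|\tilde y-y\|\le\sqrt H\alpha$. Let $Z$ have rows $z_i^\top$, so that $W=I+Z^\top Z$ and
$$W(\tilde\theta_t-\theta)=Z^\top(\tilde y-Z\theta)-\theta.$$
Since $ZW^{-1}Z^\top\preceq I$, $W\succeq I$ and $V_t\preceq3W$, on the event of Lemma A.3 we get
$$\|\tilde\theta_t-\theta\|_{V_t}\le\sqrt3\,\big(\sqrt H\alpha+\Gamma+\sqrt d\big)\le\beta .$$
This proves (i).

**Step 2: Replay the final noise along every run.** Let $\zeta,\zeta'$ be the noise sequences of runs $m$ and $m+1$. For a covariate sequence $\mathbf a$, let $y(\mathbf a)$ and $y'(\mathbf a)$ be the lists extracted when the responses are $f(a_s,\zeta_s)$ and $f(a_s,\zeta'_s)$. For given $\mathbf a$, these lists do not depend on the seed. Call a key $(\mathbf a;n)$ *split* if
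$$Q_{(\mathbf a;n)}\big(y_{I_n}(\mathbf a)\big)\ne Q_{(\mathbf a;n)}\big(y'_{I_n}(\mathbf a)\big).$$
If run $m$ uses no split key, induction on $t$ shows that the last two runs have the same covariates and outputs.

For $j\le m$, let $\mathbf a^j$ be the covariates of run $j$, and put $\Delta^j=y(\mathbf a^j)-y'(\mathbf a^j)$. For $j<m$, the sequence $\mathbf a^j$ is independent of $(\zeta,\zeta')$. For $j=m$, its $t$-th entry depends on $(\zeta,\zeta')$ only through earlier rounds. Lemma A.3 applies in both cases, so $\mathbb P(\|\Delta^j\|>2\Gamma)\le2\delta$.

**Step 3: Charge each key to its first use.** Condition on the noise of all runs and on the adversary's coins. Reveal each rounding when its key is first used, letting run $m$ move before run $m+1$ in each round. A key used in round $t$ contains $t$ covariates, so every key of run $m$ is first used by some run $j\le m$.

Let $F_{j,n}$ be the event that run $j$ makes an $n$-th extraction, that its key is new, and that the first $n$ entries of $\Delta^j$ have norm at most $2\Gamma$. This event and the two vectors to be rounded are determined before the rounding is revealed. By Lemma A.1,
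$$\sum_n\mathbb P(F_{j,n}\text{ and the key is split})\le\frac2\alpha\,\mathbb E\sum_n\mathbf 1_{F_{j,n}}\sqrt{|I_n|}\;\|\Delta^j_{I_n}\| .$$
Blocks of equal size are disjoint. By Cauchy–Schwarz, each of the $H$ sizes contributes at most $2\Gamma\sqrt N$ to the inner sum. The right side is therefore at most $4H\sqrt N\Gamma/\alpha=\rho/(2m)$.

Summing over $j$, run $m$ uses a split key with probability at most $m(2\delta+\rho/(2m))\le\rho$. ∎

## Appendix B: Replicable Linear Bandit Proofs

### B.1 Proof of Theorem 2

The action $a_t$ is a function of $A_t$, $V_{t-1}$ and $\tilde\theta_{t-1}$. So Theorem 1 applies, and part (ii) gives replicability. On the event of part (i), optimism bounds the regret in round $t$ by $2\beta\|a_t\|_{V_{t-1}^{-1}}$. By Cauchy–Schwarz and (2), the expected regret is at most $2\beta\sqrt{2TN}+2T\delta$. Substituting $\beta$ gives the claim. ∎

### B.2 Thresholds and slabs

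Let $D\in\{2,3\}$, and let $k,n$ be positive integers with $Dk\le d$ and $kn\le T$. Rewards are Gaussian with unit variance. The parameter is $\theta=\epsilon(\vartheta_1,\dots,\vartheta_k)$, padded with zeros, where $0<\epsilon\le1$ and each $\vartheta_j$ lies in the unit ball of $\mathbb R^D$.

A *design* is a list $(x_1,\dots,x_k)$ of rational unit vectors in $\mathbb R^D$. Throughout the $j$-th block of $n$ rounds it offers $\{\pm x_j\}$, placed in the $j$-th group of coordinates. Any remaining rounds offer $\{0\}$.

Fix the seed and a design. Let $q$ be the probability that two independent runs on $\theta$ disagree. Let $p_j(s)$ be the probability that $+x_j$ is played in more than half of block $j$ when $\langle x_j,\vartheta_j\rangle=s$. The function $p_j$ is determined by the seed, the design and $\vartheta_1,\dots,\vartheta_{j-1}$.

Fix $\kappa,h>0$ with $\kappa+h<1$. Call block $j$ *balanced* if $p_j$ equals $1/2$ somewhere in $[-\kappa,\kappa]$, and let $\tau_j$ be the least such point. Call a balanced block *hit* if $|\langle x_j,\vartheta_j\rangle-\tau_j|\le h$.

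**Lemma B.1 (Thresholds).**

(a) If some block is hit, then $q\ge(1-n\epsilon^2h^2)/2$.

(b) If block $j$ is not balanced, there is a sign $\sigma$, determined by $p_j$, such that the block has expected regret at least $n\epsilon|s|/2$ whenever $\sigma s\in[0,\kappa]$.

*Proof.* Changing $s$ to $s'$ changes the law of the first $j$ blocks by $n\epsilon^2(s-s')^2/2$ in relative entropy. Pinsker's inequality gives $|p_j(s)-p_j(s')|\le\sqrt n\,\epsilon|s-s'|/2$. Part (a) follows from $q\ge2p_j(1-p_j)=\frac12-2(p_j-\frac12)^2$.

For (b), continuity shows that $p_j-1/2$ has constant sign on $[-\kappa,\kappa]$. On one side of zero, the wrong action is therefore played at least $n/2$ times with probability at least $1/2$. Each such play costs $2\epsilon|s|$. ∎

Now draw $\vartheta_1,\dots,\vartheta_k$ independently from a prior. Independently draw $M$ designs, with all entries $x_{ij}$ i.i.d. from a law $\nu$. Let $q_i$ be the disagreement probability of design $i$, given the seed and $\theta$. Let $\mathcal E$ be the event that some block of some design is hit.

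**Lemma B.2 (Finding an unstable design).**

(a) For every $M$, a $(\rho,\infty)$-replicable algorithm satisfies
$$\rho\ge\mathbb E\max_iq_i\ge\tfrac12(1-n\epsilon^2h^2)\,\mathbb P(\mathcal E).$$

(b) There is a universal $c_1>0$ and, for each $m$, an integer $M\in[c_1m,m]$ with the following property. If $n\epsilon^2h^2\le1/9$, a $(\rho,m)$-replicable algorithm satisfies $\rho\ge\frac25\mathbb P(\mathcal E)$.

*Proof.* By comparing the actions of two earlier runs on design $i$, the adversary obtains a Bernoulli$(q_i)$ sample. Median elimination (Even-Dar et al., 2006) takes at most $C_\gamma M$ samples from $M$ Bernoulli distributions and, with probability at least $1-\gamma$, returns one whose mean is within $\gamma$ of the largest. The adversary uses the returned design in the last two runs. Replicability holds for every $\theta$, and hence on average over the prior, so
$$\rho\ge(1-\gamma)\,\mathbb E\big(\max_iq_i-\gamma\big)_+.$$
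Letting $\gamma\to0$ and applying Lemma B.1 gives (a). For (b), take $\gamma=1/50$ and $M=\max\{1,\lfloor(m-1)/(2C_\gamma)\rfloor\}$. No samples are needed when $M=1$. Finally, $\frac{49}{50}(\frac49-\frac1{50})>\frac25$. ∎

**Lemma B.3 (Slabs in three dimensions).** Let $D=3$ and $\kappa,h\le1/8$, and let the prior have density $1/(4\pi\|\vartheta\|^2)$ on the unit ball. There is a law $\nu$, depending only on $h$, such that
$$\mathbb P(\mathcal E)\ge\frac{(1-b)^2(1-\kappa-h)^2}{1+1/(2hMk)}, \tag{3}$$
where $b$ is the expected fraction of unbalanced blocks. If the algorithm has regret at most $R$, then
$$b\le\frac{4R}{kn\epsilon\kappa^2}. \tag{4}$$

*Proof.* **Step 1: Choose the directions.** For unit vectors at angle $\phi$, put
$$\psi(x,x')=\min\Big\{\frac2{\pi\sin\phi},\ \frac1{2h}\Big\}.$$
For independent uniform directions, $\phi$ has density $\frac12\sin\phi$ on $[0,\pi]$, so $\mathbb E\psi<1$. The function $\psi$ is continuous, and rational points are dense in the sphere. Hence some finitely supported law $\nu$ on rational unit vectors has $\mathbb E_{\nu\otimes\nu}\psi\le1$.

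**Step 2: First moment.** Let
$$X_{ij}=h^{-1}\|\vartheta_j\|\,\mathbf 1\{\text{block }j\text{ of design }i\text{ is hit}\}.$$
Let $\mathcal G_j$ be generated by the seed, all designs and $\vartheta_1,\dots,\vartheta_{j-1}$. It determines whether block $j$ of design $i$ is balanced and, if so, its threshold $\tau_{ij}$. It is independent of $\vartheta_j$.

The integral of $1/\|\vartheta\|$ over the section $\langle x,\vartheta\rangle=s$ of the ball is $2\pi(1-|s|)$. For a balanced block, therefore,
$$\mathbb E[X_{ij}\mid\mathcal G_j]=\frac1{2h}\int_{\tau_{ij}-h}^{\tau_{ij}+h}(1-|s|)\,ds\ \in\ [1-\kappa-h,\ 1].$$
So $X=\sum_{i,j}X_{ij}$ has mean at least $Mk(1-b)(1-\kappa-h)$.

**Step 3: Second moment.** Inside the unit ball, two slabs of width $2h$ at angle $\phi$ meet in volume at most $\min\{8h^2/\sin\phi,\ 2\pi h\}$, wherever they are placed. The weight $\|\vartheta_j\|^2$ cancels the singularity of the prior, so
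$$\mathbb E[X_{ij}X_{i'j}\mid\mathcal G_j]\le\psi(x_{ij},x_{i'j}).$$
The right side has mean at most $1$ if $i\ne i'$, and equals $1/(2h)$ if $i=i'$. For $j<j'$, conditioning on $\mathcal G_{j'}$ and using Step 2 gives $\mathbb E[X_{ij}X_{i'j'}]\le1$. Thus $\mathbb EX^2\le(Mk)^2+Mk/(2h)$. The inequality $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ proves (3).

**Step 4: Regret.** Given $\mathcal G_j$, the variable $\langle x_{1j},\vartheta_j\rangle$ has density $\frac12\log(1/|s|)$, which is at least $1$ on $[-\kappa,\kappa]$. By Lemma B.1(b), an unbalanced block has conditional expected regret at least $n\epsilon\kappa^2/4$. Summing over the blocks of the first design proves (4). ∎

### B.3 Proof of Theorem 3

Take $k=\min\{\lfloor d/3\rfloor,T\}$, $n=\lfloor T/k\rfloor$, and $M$ from Lemma B.2(b). Set
$$\kappa=\frac18,\qquad h=\frac{5\rho}{Mk}\le\frac18,\qquad \epsilon=\min\Big\{1,\frac1{3h\sqrt n}\Big\}.$$
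If $b\le1/4$, then Lemma B.2(b) and (3) give
$$\rho\ge\frac25\cdot\frac{81}{256}\cdot\frac{10\rho}{1+10\rho}\ge\frac{81}{80}\rho,$$
a contradiction. Hence $b>1/4$. Since $kn\ge T/2$, inequality (4) gives
$$R\ge\frac{kn\epsilon}{1024}\ge\frac{T}{2048}\min\Big\{1,\frac{Mk^{3/2}}{15\rho\sqrt T}\Big\}.$$
If $k=T$, the minimum equals $1$. Otherwise $k\ge d/5$, and $M\ge c_1m$ completes the proof. ∎

## Appendix C: Public Seed Proofs

### C.1 Proof of Proposition 1

**Step 1: Construction.** Fix for each $s$ an expansion $s=\sum_{k\ge1}\sigma_k(s)2^{-k}$ with $\sigma_k(s)\in\{\pm1\}$. Put $c_k=0$ for $k\le p$. For $k>p$, let $c_k$ be $\epsilon\sinh(\gamma(k-p-J))$ clipped to $[-2,2]$. Define
$$G(s)=\sum_kc_k\sigma_k(s)2^{-k},\qquad \tau(s)=G(s)+\xi,\qquad \xi\sim\mathrm{Unif}[-\epsilon,\epsilon].$$
Then $|G|\le2\epsilon$ and $|\tau|\le3\epsilon$.

**Step 2: Each $v$ has a scale at which the strips bunch together.** Write $v=\epsilon\sinh\lambda$, and let $w=\epsilon\cosh\lambda=\sqrt{\epsilon^2+v^2}$. Since $\epsilon\sinh(\gamma J)\ge2$, we have $|\lambda|\le\gamma J$. So $K=p+J+\lfloor\lambda/\gamma\rfloor$ lies in $[p,p+2J]$, and $h\le\gamma w2^{-K}$.

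For $i\ge1$, the mean value theorem gives $|c_{K+i}-v|\le\gamma i e^{\gamma i}w$, as clipping only reduces the distance to $v$. In the series
$$G(s)-sv=\sum_k(c_k-v)\sigma_k(s)2^{-k},$$
the terms with $k>K$ therefore have total absolute value at most
$$\gamma w2^{-K}\sum_{i\ge1}i(e^\gamma/2)^i\le3\gamma w2^{-K}.$$
Fix a prefix $(\sigma_1,\dots,\sigma_K)$. The values of $\xi$ for which some $s$ with this prefix satisfies $|sv+y-\tau(s)|\le h$ lie in one interval of length $8\gamma w2^{-K}$.

**Step 3: Count the relevant prefixes.** Any such $s$ satisfies $|sv+y|\le4\epsilon$. This confines $s$ to a fixed interval of length at most $\min\{2,8\epsilon/|v|\}\le9\epsilon/w$. Prefixes correspond to closed intervals of length $2^{1-K}$ that tile $[-1,1]$. The number of relevant prefixes is thus at most
$$4.5\cdot2^K\epsilon/w+2\le9\cdot2^K\epsilon/w,$$
where we used $2^K\epsilon\ge1$ and $w\le9/4$. The bad values of $\xi$ have total length at most $72\gamma\epsilon$. Dividing by $2\epsilon$ proves the claim. ∎

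### C.2 Proof of Theorem 4

For $d\le2$, inequality (1) gives $\|\theta_t^{\rm ridge}-\theta\|_{V_t}\le\beta_0$ throughout a run, except with probability $\rho/(8T)$. This holds conditionally on the seed, so it remains true when the adversary knows the seed. Call a run *accurate* if it satisfies this bound.

**Step 1: The line.** The lower bound $\Omega(\sqrt T)$ is the usual two-point bound and does not need replicability.

For the upper bound, let $L=1+\lfloor\log_4T\rfloor$ and $\Lambda=4L\beta_0/\rho$. For each $0\le j<L$, the seed holds a uniformly shifted grid of width $\Lambda2^{-j}$. In round $t$, take $j=\lfloor\log_4V_{t-1}\rfloor$ and round $\theta^{\rm ridge}_{t-1}$ to the midpoint of its cell in grid $j$. Play optimistically around this value with radius $2\Lambda$.

With probability at least $1-\rho/2$, for every $j$ the point $\theta$ is farther than $\beta_02^{-j}$ from all cell boundaries of grid $j$. Accurate runs then round to the midpoint of the cell containing $\theta$, so they agree whatever the action sets. The radius $2\Lambda$ is valid in an accurate run, and (2) gives regret $\widetilde O(\sqrt T/\rho)$.

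**Step 2: The plane, upper bound.** If $T^{\rho/400}<20$, a rule that ignores rewards has regret at most $40T^{1-\rho/400}$. Otherwise $1/\rho\le\log T$. Run Algorithm 2 with $\gamma=\rho/100$, taking $\epsilon$ to be a power of two in $[5T^{-\rho/400},10T^{-\rho/400})$.

Apply Proposition 1 with $(v,y)=(\theta_1,\theta_2)$ and with $(v,y)=(\theta_2,\theta_1)$. With probability at least $1-0.72\rho$, we have $|\langle x,\theta\rangle-\tau(s)|>h$ for all $x=(s,1)$ and $x=(1,s)$. In an accurate run, every comparison satisfies
$$|\langle x,\theta^{\rm ridge}_{t-1}-\theta\rangle|\le2\beta_0\omega/\epsilon=h,$$
so it has the outcome it would have with $\theta$ in place of the estimate. The rest of the algorithm depends only on action sets and past actions. By induction on $t$, the last two runs agree with probability at least $1-0.72\rho-\rho/4\ge1-\rho$.

In an accurate run, the winner of a comparison has mean at most $2(3\epsilon+h)\le8\epsilon$ below that of the loser. In any tournament, a vertex with the most wins reaches every other vertex in at most two steps. Passing to the separated subset loses at most $\epsilon\|\theta\|_1\le2\epsilon$. So each round without exploration costs at most $18\epsilon$.

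By (2), the number of exploration rounds is at most
$$4\omega^{-2}\log(1+T)=16\beta_0^2\gamma^{-2}\epsilon^{-6}16^J\log(1+T).$$
Here $16^J\le16(5/\epsilon)^{278/\rho}\le16T^{0.695}$ and $\epsilon^{-6}\le T^{0.015}$. The other factors are $O(\log^4T)$. The total regret is $18\epsilon T+O(T^{3/4})=O(T^{1-\rho/400})$.

**Step 3: The plane, lower bound.** Use Appendix B.2 with $D=2$, $k=1$, $n=T$ and $\epsilon=1$. Let $R>0$ bound the regret. Lemma B.1(b), applied at $\theta=\pm\kappa x$, shows that the probability $b$ of an unbalanced block is at most $4R/(T\kappa)$.

Put $\ell=\log(1/(\kappa+h))$. Take the prior with density $1/(2\pi\ell\|\theta\|^2)$ on the annulus $\kappa+h\le\|\theta\|\le1$, and define $X_i=h^{-1}\|\theta\|\,\mathbf 1\{\text{design }i\text{ is hit}\}$. For a line within distance $\kappa+h$ of the origin, the integral of $1/\|\theta\|$ over its intersection with the annulus is at least $2\ell$. Hence $\mathbb EX_i\ge2(1-b)/\pi$.

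Inside the disk, two strips of width $2h$ at angle $\phi$ meet in area at most $4h^2\min\{1/\sin\phi,1/h\}$. For uniform directions, this minimum has mean at most
$$\tfrac2\pi\big(1+\log\cot(h/2)\big)<\tfrac2\pi\log(2e/h).$$
As in Lemma B.3, choose $\nu$ on rational unit vectors so that the mean is at most the right side. Then $\mathbb E[X_iX_{i'}]\le4\log(2e/h)/(\pi^2\ell)$ for $i\ne i'$. The diagonal terms become negligible as $M\to\infty$. The second-moment inequality and Lemma B.2(a) give, for $Th^2<1$,
$$2\rho\ge(1-Th^2)(1-b)^2\,\frac{\log(1/(\kappa+h))}{\log(2e/h)}. \tag{5}$$

Take $\gamma=1/\log T$, $h=\gamma/\sqrt T$ and $\kappa=4R/(\gamma T)$, so that $b\le\gamma$. Either $\kappa+h\ge1$ or (5) applies. In both cases, for large $T$,
$$\kappa+h\ge\big(h/(2e)\big)^{2\rho/(1-\gamma)^3}\ge c\,T^{-\rho}/\log T .$$
Since $\rho<1/2$, the term $h$ is negligible. Thus $R=\gamma T\kappa/4\ge c'\,T^{1-\rho}/\log^2T$.

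**Step 4: Dimension at least three.** Let $g=1/2-\rho$. Use Lemma B.3 with $k=1$, $n=T$, $\epsilon=1$ and $\kappa=g/4$. Letting $M\to\infty$ in Lemma B.2(a) gives
$$\rho\ge\tfrac12-\tfrac12Th^2-b-\kappa-h. \tag{6}$$
Substitute (4) and let $h\to0$. This gives $4R/(T\kappa^2)\ge3g/4$, so $R\ge3g^3T/256\ge g^3T/100$. ∎

### C.3 Proof of Theorem 5

**Step 1: Upper bound.** Play each $e_i$ exactly $n=\lceil T^{2/3}\rceil$ times. Apply a ball rounding of radius $\alpha=2d\sqrt{2/n}/\rho$ to the vector of sample means, and then play greedily. The two runs' sample means are at expected distance at most $\sqrt{2d/n}$, and the adversary cannot influence them. Lemma A.1 gives $\rho$-replicability. The regret is at most $2dn+2T(\alpha+\sqrt{d/n})=O(T^{2/3})$.

**Step 2: Hard instances.** Suppose the regret is at most $R$, where $R\ge1$. Put
$$g=\tfrac12-\rho,\qquad \kappa=g/4,\qquad c_0=g^3/512,\qquad \epsilon=c_0/\sqrt R.$$
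Let $\theta=(\epsilon\vartheta,-1,0,\dots,0)$ with unit Gaussian noise. Draw $\vartheta\in\mathbb R^3$ and directions $x_1,\dots,x_M$ as in Lemma B.3. In every round, design $i$ offers the basis and the two actions $\frac12(\pm x_i,-1,0,\dots,0)$. Their means are $\frac12(1\pm\epsilon s)$, where $s=\langle x_i,\vartheta\rangle$. Each basis action has regret at least $1/4$.

**Step 3: Basis actions reveal little.** Given the seed and $\vartheta$, let $B_i$ be the expected number of basis plays on design $i$. With enough earlier runs, the adversary can select a design whose $B_i$ is arbitrarily close to the largest in expectation. Hence $\mathbb E\max_iB_i\le4R$.

Consider the modified environment in which $e_1,e_2,e_3$ have mean zero and all other rewards are unchanged. Let $D_i$ be the total variation distance between a true and a modified run on design $i$, given the seed and $\vartheta$. Their relative entropy is at most $\epsilon^2B_i/2$. By the inequalities of Pinsker and Jensen, $\mathbb E\max_iD_i\le\epsilon\sqrt R=c_0$.

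**Step 4: Apply the slab bound.** A modified run depends on $\vartheta$ only through $s$. Let $p(s)$ be its probability of playing the action with the plus sign in more than half the rounds, and define balanced and hit designs from this function. The proofs of Lemma B.1(a) and (3) apply unchanged in the modified environment. Passing to the true environment changes $q_i$ by at most $2D_i$. Since $\rho\ge\mathbb E\max_iq_i$ in the true environment, (6) holds with $2c_0$ subtracted from its right side. For small $h$, this gives $b\ge g/2$.

For an unbalanced design, take $s$ in the unfavourable half of $[-\kappa,\kappa]$, as in Lemma B.1(b). With probability at least $1/2-D_i$, a true run then plays suboptimally in at least $T/2$ rounds. Each such round costs at least $\epsilon|s|$. The density of $s$ is at least one on this range, so averaging gives
$$R\ge T\epsilon\big(b\kappa^2/8-c_0\big)\ge c_0T\epsilon=c_0^2\,T/\sqrt R .$$
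Therefore $R\ge c_0^{4/3}\,T^{2/3}$. ∎
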